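\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title{An Order Barrier for Event-Triggered Fixed-Time Control of Unknown Nonlinear Systems, Sharp in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many control updates are needed to bring a control-affine system with unknown drift within distance $\varepsilon$ of its equilibrium before a deadline. The drift is of class $C^s$, and the input is bounded and constant between events. The controller is deterministic and may learn in any way from continuous, noise-free measurements. In every dimension $n\ge2$, the worst case is first shown to require at least $\log\log(1/\varepsilon)/\log\lambda_s-O(1)$ events. The order $\lambda_s$ is explicit, with $\lambda_1=2$, $\lambda_2=3$, and $\lambda_s=1+\sqrt{s-1}$ for $s\ge10$. A controller based on integral data is then shown to match this count, up to an additive constant, for fully actuated planar systems started near the equilibrium. For $s\ge7$, the matching result also assumes a nonresonant linearization and a small model error. The optimal schedule moves fast for $s\le6$, alternates slow and fast motion for $7\le s\le9$, and moves slowly for $s\ge10$. Under the same assumptions, for $n\ge3$ and $s\ge10$, the optimal order is located within $1/2$.
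\end{abstract}

\section{Introduction}

A networked controller often has to meet a deadline, economize on transmissions, and cope with an inaccurate model at once. Fixed-time stabilization addresses the first requirement \cite{Polyakov}, event triggering the second \cite{Tabuada}, and learning from measured trajectories the third \cite{Modares,Han,Kokolakis}. When the three are combined, each interval of constant input has two effects: it moves the state, and it reveals the drift along a curve. The number of such intervals needed for a given accuracy therefore depends on control and learning together.

Vu, Bach, and Doan \cite{Vu} recently combined an integral identifier, an inverse-optimal fixed-time design, and an event-triggered critic. Their stability estimate has a residual term that contains a triggering margin $\delta_{\rm ET}>0$. Their inter-event bound is of order $\delta_{\rm ET}$ when the margin is small. The analysis thus certifies $O(1/\delta_{\rm ET})$ events on a fixed horizon. It does not say how many events the best identifier, feedback law, and trigger would need.

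Earlier work concerns neighboring questions. Abdel Aal \emph{et al.} found the exact accuracy attainable by a deadline under an integral gain budget, but did not count updates \cite{AbdelAal}. Xie and Guo \cite{XieGuo} and Xue and Guo \cite{XueGuo} bounded the nonparametric uncertainty that discrete-time and sampled-data feedback can handle. Their limits concern stabilizability rather than terminal accuracy. Karafyllis and Krstic identified finitely many parameters at triggered instants \cite{KK}. Ornik \emph{et al.} \cite{Ornik} and Meng \emph{et al.} \cite{Meng} learned and steered along one trajectory with piecewise-constant inputs. The closest methodological precedent comes from root finding. Brent \emph{et al.} proved that no iteration using a function and its first $d$ derivatives has order above $d+2$, however much memory it has \cite{BWW}. The device of adding a perturbation that vanishes on all past data is borrowed from that literature.

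These results do not determine the event count, which is a separate issue from the settling time \cite{Bingol}. Unlike a function evaluation, one event returns a continuum of data. These data lie on a curve whose shape depends on the unknown drift and on the speed chosen by the controller.

This paper gives the answer in terms of
\begin{equation}
\lambda_s=
\begin{cases}
\alpha_s, & 1\le s\le6,\\[2pt]
\Bigl(\dfrac{s+5+\sqrt{s^2+18s-3}}{2}\Bigr)^{1/2}, & 7\le s\le9,\\[6pt]
1+\sqrt{s-1}, & s\ge10,
\end{cases}
\label{eq:lambda}
\end{equation}
where $\alpha_s$ is the positive root of $\alpha=2+\sum_{j=0}^{s-2}\alpha^{-j}$. First, for $n\ge2$, no deterministic controller with bounded input can guarantee accuracy better than $\exp(-C\lambda_s^k)$ with $k$ events before the deadline (Theorem~\ref{thm:lower}). This holds however small the positive $C^s$ uncertainty in the drift is. In particular, the order grows at most like the square root of the smoothness. Second, the order $\lambda_s$ is attained locally for fully actuated planar systems. For $s\ge7$, this is proved under a nonresonance condition and for small uncertainty (Theorem~\ref{thm:upper}). Third, under the same conditions, order $\frac12+\sqrt{s-3/4}$ is attained locally in every dimension $n\ge3$.

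\section{Problem Formulation and Growth of Hold Schedules}

\subsection{Problem Formulation}

The plant is
\begin{equation}
\dot x=f(x)+g(x)u,\qquad x(0)=x_0,\qquad \|u\|\le U,
\label{eq:plant}
\end{equation}
with $x\in\R^n$, $u\in\R^m$, and $U>0$. A deadline $T>0$ is fixed. Let $B(r)$ be the closed ball of radius $r$ about the origin, and let $\|h\|_{C^s}:=\max_{0\le j\le s}\sup\|D^jh\|$.

\begin{assumption}[Model class]
\label{ass:class}
Let $n\ge2$, let $s\ge1$ be an integer, and let $\delta>0$. The maps $\hat f$ and $g$ are known, of class $C^s$, and have finite $C^s$ norms, with $\hat f(0)=0$. The unknown drift belongs to
\[
\cF:=\{f\in C^s:\ f(0)=0,\ \|f-\hat f\|_{C^s}\le\delta\}.
\]
\end{assumption}

Here $\hat f$ plays the role of a previously identified model. On a compact operating set, the global bounds can be arranged by a cutoff.

\begin{definition}[Event-based controller]
\label{def:controller}
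A controller generates instants $0=t_0<t_1<\cdots$ and applies a constant input $u_k$, with $\|u_k\|\le U$, on the $k$th \emph{hold} $[t_{k-1},t_k)$. Whether an event occurs at time $t$, and which input is then sent, are deterministic functions of $x|_{[0,t]}$. If the events stop, the remaining instants are set to $\infty$. Write $x_k:=x(t_k)$, and call $\Gamma_k:=x([t_{k-1},t_k])$ the $k$th \emph{track}.
\end{definition}

Arbitrary identifiers, critics, replay buffers, and dynamic triggers are allowed. In particular, the definition covers the scheme of \cite{Vu} on any operating set where its input is bounded.

Let $N(\varepsilon)$ be the least $N$ for which some controller achieves, for every $f\in\cF$, the bound $\|x(t)\|\le\varepsilon$ at some time $t\le\min\{t_N,T\}$.

\subsection{Fast and Slow Holds}

For $s\ge2$ and $z\in\R^{s-1}$, put $\Sigma(z):=\sum_iz_i$. Define two nonnegative matrices by
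\begin{equation}
\begin{aligned}
Fz&:=(2z_1+\Sigma(z),\,z_1,z_2,\ldots,z_{s-2}),\\
Sz&:=(z_1+\Sigma(z),\,z_1,z_1,\ldots,z_1).
\end{aligned}
\label{eq:FS}
\end{equation}

Both bounds will lead to these matrices. Informally, $e^{-z_1}$ is the current distance to the origin, and the other entries record the scales of older data. The drift at the current distance is known to accuracy $e^{-z_1-\Sigma(z)}$. A fast hold lasts a time of order $e^{-z_1}$, which reduces its error by that factor. A slow hold gives up this factor. In return, its track bends enough to determine the whole Taylor polynomial at the current scale.

\begin{lemma}[Optimal schedule]
\label{lem:growth}
Let $s\ge2$. Every product of $k$ factors from $\{F,S\}$ has entries at most $C\lambda_s^k$. The $(1,1)$ entry is at least $c\lambda_s^k$ for the following schedule: always $F$ if $s\le6$, alternately $S$ and $F$ if $7\le s\le9$, and always $S$ if $s\ge10$. The constants $c,C>0$ depend only on $s$.
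\end{lemma}

Thus $\lambda_s$ is the joint spectral radius \cite{RotaStrang} of $F$ and $S$.

\begin{proof}
Write $\lambda=\lambda_s$. Both matrices preserve the cone $\cK:=\{z_1\ge\cdots\ge z_{s-1}\ge0\}$, and neither decreases $z_1$ there. By nonnegativity, it suffices for the upper bound to estimate products applied to $\mathbf 1=(1,\ldots,1)$. In each case we use a linear form $\Phi$ that is comparable to $z_1$ on $\cK$. For $s\ge4$, \eqref{eq:FS} shows that every $z\in F\cK\cup S\cK$ satisfies
\begin{equation}
z_1\le3z_2+2z_3+z_4+\cdots+z_{s-1}.
\label{eq:cone}
\end{equation}

\emph{Case $s\le6$.} Let $\Phi(z):=\sum_i\pi_iz_i$, where $\pi_1=1$ and $\pi_i=\sum_{j=1}^{s-i}\alpha_s^{-j}$ for $i\ge2$. Then $\Phi(Fz)=\alpha_s\Phi(z)$, an identity valid for every $s\ge2$. Moreover,
\[
\Phi(Sz)-\Phi(Fz)=-z_1+\sum_{i=3}^{s-1}\pi_i(z_1-z_{i-1}).
\]
For $s\le5$, this is nonpositive on $\cK$ because $\pi_i<1/2$ for $i\ge2$. For $s=6$, one has $3.4<\lambda<3.5$, so $\pi_3+\pi_4+\pi_5<1.09$ and $\pi_3,\pi_4>0.36$. The difference is then at most $0.09z_1-0.36(z_2+z_3)$, which is nonpositive under \eqref{eq:cone}. Hence every factor after the first multiplies $\Phi$ by at most $\lambda$.

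\emph{Case $s\ge10$.} Let $\Phi(z):=\lambda z_1+z_2+\cdots+z_{s-1}$. Since $\lambda^2=2\lambda+s-2$, one has $\Phi(Sz)=\lambda\Phi(z)$. After one factor, \eqref{eq:cone} gives $\Sigma(z)\ge\frac43z_1$. After two or more factors, therefore, $z_1\ge\frac73z_2$, and
\begin{align*}
\Phi(Fz)-\Phi(Sz)&=\lambda z_1-\sum_{i=2}^{s-2}(z_1-z_i)\\
&\le\bigl(\lambda-\tfrac47(s-3)\bigr)z_1\le0.
\end{align*}
Hence every later factor multiplies $\Phi$ by at most $\lambda$.

\emph{Case $7\le s\le9$.} Put $\kappa:=(\lambda^2-7)/3$ and
\[
\Phi(z):=\Sigma(z)+(1+\kappa)z_1=(Sz)_1+\kappa(Sz)_2.
\]
If $Sz=(p,q,\ldots,q)$, then
\begin{equation}
\begin{aligned}
\Phi(FSz)&=(7+3\kappa)p+\bigl(3s-7+\kappa(s-2)\bigr)q\\
&=\lambda^2\Phi(z),
\end{aligned}
\label{eq:alternate}
\end{equation}
because $\lambda^4-(s+5)\lambda^2+7-2s=0$.

Now let $0\ne z\in F\cK$. Then $\tau:=\Sigma(z)/z_1\le2s/(s+1)\le1.8$, and
\begin{align*}
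\Phi(Fz)/z_1&\le4+2\kappa+(3+\kappa)\tau,\\
\Phi(Sz)/z_1&=s+\kappa+(2+\kappa)\tau,\\
\lambda\Phi(z)/z_1&=\lambda(1+\kappa+\tau).
\end{align*}
Since $2+\kappa>\lambda$, it is enough to compare the right-hand sides at $\tau=1.8$. With the first two rounded up and the third rounded down, they are
\[
\begin{array}{c|ccc}
s=7&16.44&15.79&16.48\\
s=8&17.84&17.82&18.55\\
s=9&19.22&19.83&20.66
\end{array}
\]
Thus $\Phi(Fz)\le\lambda\Phi(z)$ and $\Phi(Sz)\le\lambda\Phi(z)$ on $F\cK$.

Next, $S^3=2S^2+(s-2)S$, and $\Phi(z)$ is a linear function of $Sz$. The numbers $\Phi_l:=\Phi(S^lz)$ therefore obey $\Phi_{l+2}=2\Phi_{l+1}+(s-2)\Phi_l$. As $\lambda^2\ge2\lambda+s-2$, it follows that $\Phi(S^lz)\le\lambda^l\Phi(z)$ on $F\cK$. Together with \eqref{eq:alternate}, this gives $\Phi(FS^lz)\le\lambda^{l+1}\Phi(z)$ on $F\cK$ for all $l\ge0$. Every product splits into blocks $FS^l$ and a last power of $S$. Applying it to $F\mathbf 1\ge\mathbf 1$ proves the upper bound.

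In all three cases, the lower bound follows by applying the exact identity for $\Phi$ to $e_1=(1,0,\ldots,0)\in\cK$.
\end{proof}

\section{Order Barrier for Event-Triggered Learning Control}
\label{sec:lower}

The unfavorable drift is built one hold at a time. Each modification vanishes on all earlier tracks, so the controller cannot have detected it. The main difficulty is that a new track may cross an old one. The modification may then change sign along the new track, and its effect may cancel.

\subsection{Two Integral Estimates}

The following lemmas exclude this cancellation for short and long approaches to the origin, respectively.

\begin{lemma}[Short approaches]
\label{lem:short}
There is $c_n\in(0,1)$, depending only on $n$, with the following property. If $\psi\in C^{n+1}[0,1]$ and $|\psi(1)|+\|\psi^{(n+1)}\|_\infty\le c_n\|\psi\|_{C^n}$, then, for some $0\le j<n$,
\begin{equation}
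\Bigl|\int_0^1\psi\,\bigl(\psi^{(j)}-\psi^{(j)}(0)\bigr)\,d\tau\Bigr|\ge c_n\|\psi\|_{C^n}^2.
\label{eq:short}
\end{equation}
\end{lemma}

\begin{proof}
Otherwise, there are counterexamples of unit $C^n$ norm for constants tending to zero. A subsequence converges in $C^n$ to a nonzero polynomial $Q$ of degree $q\le n$. It satisfies $Q(1)=0$, so $q\ge1$, and all the integrals in \eqref{eq:short} vanish for $Q$.

The polynomials $Q^{(j)}-Q^{(j)}(0)$, $0\le j<q$, have degrees $q,\ldots,1$. They therefore span the polynomials of degree at most $q$ that vanish at zero. One such polynomial is $\tau Q/(1-\tau)$. Hence $\int_0^1\tau Q^2/(1-\tau)\,d\tau=0$, a contradiction.
\end{proof}

\begin{lemma}[Long approaches]
\label{lem:long}
Let $\ell\le1$, and let $\xi:[0,1]\to B(\ell)$ solve $\xi'=Z(\xi)$, where $\|Z(0)\|\le1$. Suppose that $Z$ and a scalar function $p$ are of class $C^s$ on $B(1)$, with $\|p\|_{C^s}\le1$ and $\|D^jZ\|\le1$ for $1\le j\le s$. Then, with $C=C(n,s)$,
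\[
|p(\xi(0))|\le C\Bigl(\int_0^1\tau\,p(\xi(\tau))^2d\tau\Bigr)^{1/2}+C\ell^s.
\]
\end{lemma}

\begin{proof}
We use a truncated Carleman linearization \cite{Carleman}. Let $Y$ be the vector of all monomials in $\xi$ of degree less than $s$, including the constant. Taylor expansion gives $Y'=AY+O(\ell^s)$ and $p(\xi)=b^\top Y+O(\ell^s)$, where $A$ and $b$ are constant and bounded in terms of $n,s$. Thus $p(\xi)=\psi+O(\ell^s)$, where $\psi(\tau):=b^\top e^{A\tau}Y(0)$.

By the Cayley--Hamilton theorem, $\psi$ solves a monic scalar linear differential equation of fixed order with bounded constant coefficients. On the compact set of such coefficients and unit initial data, $\int_0^1\tau\psi^2d\tau$ is continuous and positive. Hence $|\psi(0)|^2\le C\int_0^1\tau\psi^2d\tau$, and the claim follows.
\end{proof}

\subsection{Construction of the Excluded Radii}

Choose $L\ge1$ such that $\|f+gu\|_{C^s}\le L$ for all $f\in\cF$ and $\|u\|\le U$. Define $\theta_0$ by $e^{3nL\theta_0}-1=c_n/60$. Along a solution $\gamma$ of $\dot\gamma=X(\gamma)$, where $X=f+gu$, one has $\ddot\gamma=DX(\gamma)\dot\gamma$. Therefore
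\begin{equation}
\|\dot\gamma(t)-\dot\gamma(0)\|\le\tfrac1{60}\|\dot\gamma(0)\|,\qquad|t|\le3\theta_0.
\label{eq:straight}
\end{equation}
Further differentiation gives $\|\gamma^{(i)}(t)\|\le C\|\dot\gamma(0)\|$ on the same interval for $1\le i\le s+1$.

Let $x_0\ne0$. Fix $0<\rho_0\le\min\{\|x_0\|,1/2\}$ and $0<c_0\le1/10$, and put $\rho_j:=\rho_0$ for $j<0$. Given speeds $v_1,v_2,\ldots\ge0$, define recursively
\begin{equation}
\begin{aligned}
w_j&:=\min\{1,\max\{v_j,\rho_{j-1}\}\},\\
R&:=\min\{\rho_{k-(s-2)_+},w_1,\ldots,w_k\},\\
\sigma_j&:=\min\{1,\rho_j/R\}\quad(j\le k),\\
\sigma&:=\sigma_k,\qquad\Pi:=\textstyle\prod_{j<k}\sigma_j,\\
\rho_{k+1}&:=c_02^{-k}R^{s+1}\sigma^3\Pi/w_{k+1}.
\end{aligned}
\label{eq:radii}
\end{equation}
Here $(\cdot)_+$ is the positive part, and the dependence of $R,\sigma_j,\Pi$ on $k$ is suppressed. Note that $\sigma_j=1$ whenever $j\le0$ or $j\le k-s+2$.

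\begin{lemma}[Excluded radii]
\label{lem:radii}
For every sequence of speeds and every $k\ge0$, one has $\sigma=\rho_k/R$, $\rho_{k+1}\le c_0\rho_k$, and
\begin{equation}
\sigma\le\sigma_{k-1}^2\Pi\le\Pi^2.
\label{eq:separation}
\end{equation}
Moreover, $\rho_k\ge\exp(-C\lambda_s^k)$ with $C=C(s,c_0,\rho_0)$.
\end{lemma}

\begin{proof}
Inductively, the radii decrease. Hence $\rho_k\le R\le1$ and $R\sigma=\rho_k$. Since $w_{k+1}\ge\rho_k$, it follows that $\rho_{k+1}\le c_0\rho_k$. For $s\ge2$, it also follows that $\rho_{k+1}\le\rho_k^2$.

Put $a_k:=\log(1/\rho_k)$, $b_k:=\log(1/w_k)$, and $E_k:=\log(2^k/c_0)$. Then $0\le b_{k+1}\le a_k$. If $s=1$, then $a_{k+1}\le2a_k+E_k$, so $a_k\le C2^k$.

For $s\ge2$, define $z^k\in\cK$ by $z_i^k:=\max\{a_{k-i+1},b_1,\ldots,b_k\}$. Then $z_1^k=a_k$ and $R\sigma_{k-i+1}=e^{-z_i^k}$. Consequently,
\begin{equation}
\begin{aligned}
z_1^{k+1}&=2z_1^k+\Sigma(z^k)-b_{k+1}+E_k,\\
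z_{i+1}^{k+1}&=\max\{z_i^k,b_{k+1}\}.
\end{aligned}
\label{eq:recursion}
\end{equation}
With $\beta:=b_{k+1}/a_k\in[0,1]$, this implies, componentwise,
\[
z^{k+1}\le\bigl((1-\beta)F+\beta S\bigr)z^k+E_ke_1.
\]
A product of these matrices is a convex combination of products of $F$ and $S$. Lemma~\ref{lem:growth} and $\sum_kE_k\lambda_s^{-k}<\infty$ now give $a_k\le C\lambda_s^k$.

If $s\le2$ or $k=0$, all terms in \eqref{eq:separation} equal one. Otherwise, let $\zeta:=\log(1/R)$, so that $b_k\le\zeta\le a_{k-1}$. Put $y_j:=\log(1/\sigma_j)=(a_j-\zeta)_+$. From \eqref{eq:recursion},
\[
a_k\ge3a_{k-1}+\sum_{i=2}^{s-1}a_{k-i}-\zeta.
\]
Hence $y_k\ge3y_{k-1}+\sum_{j\le k-2}y_j$, which is the first inequality in \eqref{eq:separation}. Also, $a_{j+1}\ge2a_j$ for $j\ge0$, so $y_j\le y_{j+1}/2$. Thus $\sum_{j\le k-2}y_j\le y_{k-1}$, which is the second inequality.
\end{proof}

\subsection{Deflection of a Single Hold}

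The construction produces drifts $f_0=\hat f,f_1,\ldots$ in $\cF$, with $\|f_j-\hat f\|_{C^s}\le\delta(1-2^{-j})$. Let $\gamma_j$ solve $\dot\gamma=f_j(\gamma)+g(\gamma)u_j$ with $\gamma_j(0)=x_{j-1}$, and put $v_j:=\|\dot\gamma_j(0)\|$. The invariant to be maintained is
\begin{equation}
\|\gamma_j(t)\|\ge\rho_j\qquad\text{for }|t|\le2\theta_0.
\label{eq:invariant}
\end{equation}
Negative times are included because a track that points away from the origin is also informative, by extrapolation.

\begin{lemma}[Undetectable deflection]
\label{lem:deflect}
Let $c_0$ be sufficiently small in terms of $n,s,L,\delta$, and let $f_0,\ldots,f_k$ be as above. Suppose that, for $1\le j\le k$, \eqref{eq:invariant} holds and $\Gamma_j$ is an initial arc of $\gamma_j$, of duration at most $\theta_0$, ending at $x_j$. Let $\|u_{k+1}\|\le U$.

Then there is $h\in C^s$ with $\|h\|_{C^s}\le\delta2^{-k-1}$ that vanishes at $0$, at $x_k$, on $\Gamma_1\cup\cdots\cup\Gamma_k$, and outside $B(\rho_0)$, such that $f_{k+1}:=f_k+h$ satisfies \eqref{eq:invariant} for $j=k+1$.
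\end{lemma}

\begin{proof}
In this proof, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $n,s,L$. A small $\eta>0$ is chosen in terms of them, and $c_0$ is chosen last.

\emph{Step 1: the approach to the origin.} Let $X:=f_k+gu_{k+1}$, let $\gamma$ be its solution with $\gamma(0)=x_k$, and put $v:=\|X(x_k)\|$. Since $h(x_k)$ will be zero, $v_{k+1}=v$. Thus $\rho_{k+1}$ is determined before $h$ is chosen.

If $\|\gamma\|\ge\rho_{k+1}$ on $[-2\theta_0,2\theta_0]$, take $h=0$. Otherwise, $\|\gamma(t')\|<\rho_{k+1}$ for some $|t'|\le2\theta_0$. Since $\|x_k\|\ge\rho_k\ge10\rho_{k+1}$, \eqref{eq:straight} gives $v\theta_0\ge4\rho_{k+1}$. Put $e:=X(x_k)/v$. The function $e^\top\gamma$ increases at rate at least $0.9v$. It therefore has a zero $t_*$ with
\[
|t_*|\le3\theta_0,\qquad\|\gamma(t_*)\|\le3\rho_{k+1},\qquad v|t_*|\ge\rho_k/2.
\]
The conclusion is symmetric in time. Replacing $(X,e)$ by $(-X,-e)$ if necessary, we may assume that $t_*>0$. Define
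\[
r:=\theta_0R/10,\qquad d:=vt_*/r\ge\sigma.
\]

\emph{Step 2: functions that vanish on the old tracks.} For each $j\le k$, we construct a function $p_j$ on $B(1)$ such that
\begin{equation}
\|p_j\|_{C^s}\le C,\quad p_j(0)\ge\sigma_j,\quad p_j=0\text{ on }\Gamma_j/r.
\label{eq:pj}
\end{equation}
If $j\le0$, or if $\Gamma_j$ misses $B(r)$, take $p_j=1$. This covers all $j\le k-s+2$.

Suppose that $\Gamma_j$ meets $B(r)$ at $\gamma_j(t'')$, where $0\le t''\le\theta_0$. Then $v_j\ge R$. Indeed, $v_j<R\le w_j$ would imply $R\le\rho_{j-1}$. The track would then start at distance at least $\rho_{j-1}$ and have length at most $2\theta_0\rho_{j-1}$, so it would miss $B(r)$.

Consider the curve $\tau\mapsto\gamma_j(t''+r\tau/v_j)/r$, $|\tau|\le10$. It uses only times in $[-2\theta_0,2\theta_0]$. Its derivatives up to order $s+1$ are bounded by $C$, since $r\le v_j$. By \eqref{eq:straight}, its velocity is within $1/60$ of the unit vector $\dot\gamma_j(0)/v_j$.

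Take this unit vector as the first axis of orthonormal coordinates $y=(y_1,y')$. The curve contains a graph $y'=\varphi(y_1)$, $|y_1|\le1$, with $\|\varphi\|_{C^s}\le C$. The graph contains $(\Gamma_j/r)\cap B(1)$, because the first coordinate is monotone along $\gamma_j$. By \eqref{eq:invariant}, $\|\varphi(0)\|\ge\rho_j/r\ge\sigma_j$. Hence
\[
p_j(y):=\varphi(0)^\top\bigl(\varphi(y_1)-y'\bigr)/\|\varphi(0)\|
\]
satisfies \eqref{eq:pj}.

Put $p:=p_k$ and $G:=\prod_{j<k}p_j$. Fewer than $s$ factors differ from one, so $\|G\|_{C^s}\le C$. Also, $G(0)\ge\Pi$.

\emph{Step 3: a profile whose effect does not cancel.} We construct a scalar function $H$, supported in $B(1)$, with $\|H\|_{C^s}\le C$. It vanishes at $0$ and on every $\Gamma_j/r$, and it satisfies
\begin{align}
\Bigl|\int_0^{t_*}H(\gamma/r)\,dt\Bigr|&\ge\frac{c_n}6\int_0^{t_*}|H(\gamma/r)|\,dt,\label{eq:H1}\\
\Bigl|\int_0^{t_*}H(\gamma/r)\,dt\Bigr|&\ge c\eta^2\sigma^3\Pi\,r/v.\label{eq:H2}
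\end{align}
Fix a smooth cutoff $\chi\ge0$, supported in the interior of $B(1)$ and equal to one on $B(1/2)$. Define
\[
\ell_1:=\eta\sqrt\sigma,\qquad\ell_2:=\eta\sqrt{\sigma/\Pi}.
\]
By \eqref{eq:separation}, $\ell_1\le\ell_2\le\eta\sigma_{k-1}$. Moreover,
\begin{equation}
\ell_2^s\le\eta\sigma.
\label{eq:ells}
\end{equation}
For $s\le2$, this holds because $\sigma=\Pi=1$. For $s=3$, it holds because $\Pi=1$. For $s\ge4$, it follows from $\ell_2^4=\eta^4\sigma^2/\Pi^2$ and \eqref{eq:separation}.

For $\eta\sigma\le\ell\le\min\{d,\ell_2\}$, rescale the last part of the approach by setting
\[
\xi(\tau):=\gamma(t_*-\tau\ell r/v)/r,\qquad0\le\tau\le1.
\]
This curve solves $\xi'=Z(\xi)$, where $Z(y):=-(\ell/v)X(ry)$. Since $\ell r/v\le t_*$, one has $\|D^jZ\|\le3L\theta_0\le1$ for $1\le j\le s$. For small $c_0$,
\[
\|\xi(0)\|\le30c_0\sigma/\theta_0\le\eta\sigma.
\]
Hence $\|\xi\|\le3\ell$, $\|Z(0)\|\le3\ell$, and $\chi(\xi)=1$. Since $\ell\le\eta p_j(0)$ for every $j<k$, one also has
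\begin{equation}
G(\xi(\tau))=G(0)\bigl(1+O(\eta)\bigr).
\label{eq:G}
\end{equation}

\emph{Case A: $d\le\ell_1$.} Since $d\ge\sigma$, this case requires $\sigma<1$, and thus $s\ge3$ and $k\ge1$. Take $\ell=d$. Then $\xi(1)=x_k/r\in\Gamma_k/r$, so $p(\xi(1))=0$.

Put $A:=DZ(0)$ and $a:=\nabla p(0)$. Let $\zeta$ solve $\zeta'=Z(0)+A\zeta$ with $\zeta(0)=0$, and define
\[
\psi:=p(0)+a^\top\zeta,\qquad\Lambda:=\|\psi\|_{C^n}\ge\sigma.
\]
Gronwall's inequality gives $\xi-\zeta=O(d^2+\eta\sigma)=O(\eta\sigma)$. Consequently, $p(\xi)=\psi+O(\eta\Lambda)$, and in particular $\psi(1)=O(\eta\Lambda)$.

Since $\psi^{(j+1)}=a^\top A^j\zeta'$, the Cayley--Hamilton theorem gives
\[
\|\psi^{(n+1)}\|_\infty\le\bigl((1+\|A\|)^n-1\bigr)\Lambda\le c_n\Lambda/60.
\]
For small $\eta$, Lemma~\ref{lem:short} therefore applies. With the index $j$ that it provides, set
\[
H(y):=\chi(y)\,(a^\top A^jy)\,p(y)\,G(y).
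\]
Because $a^\top A^j\zeta=\psi^{(j)}-\psi^{(j)}(0)$, one obtains
\[
H(\xi)=G(0)\bigl[\psi\,(\psi^{(j)}-\psi^{(j)}(0))+O(\eta\Lambda^2)\bigr].
\]
Thus $|\int_0^1H(\xi)\,d\tau|\ge\frac12c_nG(0)\Lambda^2$ and $\int_0^1|H(\xi)|\,d\tau\le3G(0)\Lambda^2$. Multiplying by $t_*\ge\sigma r/v$ proves \eqref{eq:H1} and \eqref{eq:H2}.

\emph{Case B: $d>\ell_1$.} Put $i=1$ if $d\le\ell_2$, and $i=2$ otherwise. Set
\[
H(y):=\chi(y)\,(-e^\top y)\,p(y)^2\,G(y)^i.
\]
On $[0,t_*]$, one has $e^\top\gamma\le0$. If $i=1$, then \eqref{eq:G} with $\ell=d$ shows that $G>0$ along the entire approach. In both cases, therefore, $H(\gamma/r)\ge0$ on $[0,t_*]$, which proves \eqref{eq:H1}.

Now take $\ell=\ell_i$. Then $-e^\top\xi(\tau)\ge0.9\ell_i\tau$, $G(\xi)\ge\Pi/2$, and $p(\xi(0))\ge\sigma/2$. Lemma~\ref{lem:long} and \eqref{eq:ells} give $\int_0^1\tau p(\xi)^2d\tau\ge c\sigma^2$ for small $\eta$. Hence
\[
\int_0^{t_*}H(\gamma/r)\,dt\ge c\,\ell_i^2\,\Pi^i\sigma^2\,r/v.
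\]
Since $\ell_i^2\Pi^i=\eta^2\sigma\Pi$ for both values of $i$, \eqref{eq:H2} follows.

\emph{Step 4: the deflection.} Since $n\ge2$, there is a unit vector $\nu\perp e$. Put
\[
h(x):=c\,\delta\,2^{-k}r^sH(x/r)\,\nu.
\]
For small $c$, this function has the required norm and zeros. In particular, $f_{k+1}\in\cF$.

Let $I:=\|\int_0^{t_*}h(\gamma)\,dt\|$ and $J:=\int_0^{t_*}\|h(\gamma)\|\,dt$. By \eqref{eq:H1}, $J\le6I/c_n$. By \eqref{eq:H2} and $v\le Lw_{k+1}$,
\[
I\ge c\,\delta\eta^22^{-k}R^{s+1}\sigma^3\Pi/w_{k+1}\ge30\rho_{k+1},
\]
provided $c_0$ is small.

Let $\tilde\gamma$ be the perturbed solution, with the time orientation of Step~1. Its vector field is $L$-Lipschitz, so $\|\tilde\gamma(t)-\gamma(t)\|\le e^{Lt}J$ on $[0,t_*]$. Integrating the difference of the two equations then gives, for one choice of sign,
\[
\|\tilde\gamma(t_*)-\gamma(t_*)\mp I\nu\|\le(e^{3L\theta_0}-1)J\le I/10.
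\]
Thus $\tilde\gamma(t_*)$ is within $I/5$ of $\pm I\nu$.

Finally, $\tilde\gamma$ has initial velocity $ve$ and satisfies \eqref{eq:straight}. For $|t|\le2\theta_0$ and $b:=v|t-t_*|$, it follows that
\[
\|\tilde\gamma(t)\|\ge\sqrt{I^2+b^2}-\frac I5-\frac b{60}\ge\frac I2\ge\rho_{k+1}.\qedhere
\]
\end{proof}

\subsection{Lower Bound on the Number of Events}

\begin{theorem}[Order barrier]
\label{thm:lower}
Let Assumption~\ref{ass:class} hold, and let $x_0\ne0$. There is a constant $C$, independent of the controller, with the following property. For every controller in Definition~\ref{def:controller}, there is a single drift $f\in\cF$ such that
\begin{equation}
\|x(t)\|\ge\exp(-C\lambda_s^k)
\label{eq:barrier}
\end{equation}
for all $k\ge0$ and all $t\le\min\{t_k,T\}$. One may also require that $f=\hat f$ outside any prescribed ball about the origin, with $C$ depending on its radius.
\end{theorem}

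\begin{proof}
Insert events at all multiples of $\theta_0$, without changing the input. Every hold then lasts at most $\theta_0$. Before the deadline, the indices increase by at most $\lceil T/\theta_0\rceil$, which only changes $C$. Choose $\rho_0$ no larger than the prescribed radius.

Start with $f_0=\hat f$. Given $f_k$, run the controller on this drift for $k$ holds, and let $u_{k+1}$ be its next input. Lemma~\ref{lem:deflect} provides $f_{k+1}$, which agrees with $f_k$ along the trajectory so far. By uniqueness of solutions and causality, $f_{k+1}$ produces the same first $k$ holds and the same input $u_{k+1}$. Its next track is an initial arc of $\gamma_{k+1}$, so the induction continues.

The drifts $f_k$ converge in $C^s$ to some $f\in\cF$. For every $k$, this limit agrees with $f_k$ on $\Gamma_1\cup\cdots\cup\Gamma_k$, and therefore produces these same tracks. By \eqref{eq:invariant}, they stay at distance at least $\rho_k$ from the origin. Lemma~\ref{lem:radii} completes the proof.
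\end{proof}

Offline data from finitely many compact trajectory segments that avoid the origin do not remove the barrier, since $f-\hat f$ can be supported away from them. For the drift in Theorem~\ref{thm:lower}, finitely many events cannot bring the state to the origin by time $T$. Within Definition~\ref{def:controller}, therefore, no Zeno-free redesign makes the practical convergence of \cite{Vu} exact for all of $\cF$.

Slowing down is necessary for a high order. Suppose that $s\ge2$ and that a controller keeps $\|\dot x\|$ above a positive constant before the deadline, for all $f\in\cF$. Then the relevant $b_k$ are bounded, and \eqref{eq:recursion} gives $z^{k+1}\le Fz^k+C(k+1)\mathbf 1$. Hence \eqref{eq:barrier} holds with $\alpha_s$ in place of $\lambda_s$. Summing the geometric series in the equation for $\alpha_s$ shows that $\alpha_s<2+\sqrt2$, however large $s$ is.

\section{Integral Data-Driven Control at the Barrier}
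\label{sec:upper}

\subsection{Integral Identifier and Waypoint Controller}

\begin{assumption}[Full actuation]
\label{ass:full}
The matrix $g(0)$ has rank $n$.
\end{assumption}

The next condition is needed only when slow holds are used.

\begin{assumption}[Nonresonance]
\label{ass:nonres}
Let $\mu_1,\ldots,\mu_n$ be the eigenvalues of $D\hat f(0)$. The numbers $\alpha\cdot\mu$ are pairwise distinct as $\alpha$ ranges over the multi-indices with $|\alpha|\le s-1$.
\end{assumption}

Assumption~\ref{ass:nonres} holds for an open set of matrices of full measure. For $s\ge2$, it implies that the eigenvalues are simple and nonzero.

After composing the input with a right inverse of $g(0)$ and decreasing $U$, we may assume that $m=n$ and $g(0)=I$. Let $\phi(x)$ be the vector of monomials of degrees $1,\ldots,s-1$. Write the Taylor polynomial of $f$ of degree $s-1$ as $P_f=W_f^\top\phi$. Fix $M$ such that
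\[
\|W_f\|_F\le M,\qquad\|f(x)-P_f(x)\|\le M\|x\|^s
\]
for all $f\in\cF$ and all $x$.

The identifier uses integral data as in \cite{Vu}, but in set-membership form \cite{Milanese}, and it is rerun at every event. Let $W_k$ be the matrix of least Frobenius norm that satisfies
\begin{multline}
\Bigl\|x(t'')-x(t')-\int_{t'}^{t''}\bigl(W^\top\phi(x)+g(x)u\bigr)dt\Bigr\|\\
\le M\int_{t'}^{t''}\|x\|^sdt
\label{eq:identifier}
\end{multline}
for all $0\le t'<t''\le t_k$. The feasible set is closed and convex, and it contains $W_f$. Hence $W_k$ is well defined, and $\|W_k\|_F\le M$.

Put $P_k:=W_k^\top\phi$ and $Q_k:=P_k-P_f$; both are zero if $s=1$. Dividing \eqref{eq:identifier} by $t''-t'$ and shrinking the interval gives
\begin{equation}
\|Q_k(x)\|\le2M\|x\|^s\quad\text{on }\Gamma_1\cup\cdots\cup\Gamma_k.
\label{eq:fit}
\end{equation}

The controller steers toward waypoints $\rho_k\nu_k$. The radii $\rho_k=e^{-a_k}$ are specified below and are unrelated to those of Section~\ref{sec:lower}. The directions $\nu_k$ alternate between two orthonormal vectors $\nu$ and $\nu'$. Hold $k$ has the preassigned duration
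\[
\theta_k:=4\rho_{k-1}/U\ \text{ (fast)},\qquad\theta_k:=\theta_*2^{-k}\ \text{ (slow)}.
\]
The input $u_k$ is chosen so that $\theta_k\|u_k\|\le4\rho_{k-1}$ and the model $\dot x=P_{k-1}(x)+g(x)u_k$ moves from $x_{k-1}$ to $\rho_k\nu_k$ in time $\theta_k$. Ties are broken by any fixed rule.

When slow holds are used, choose $\nu,\nu'$ with nonzero components along every eigenvector of $D\hat f(0)$. Take $\delta$ so small that this property and nonresonance hold for every matrix within distance $\delta$ of $D\hat f(0)$. By compactness, both then hold uniformly.

The design parameters are chosen in the following order: a small $\eta\le1/100$, a small $\theta_*$, a large $E$, and a small $\rho_0$. Constants $c,C$ never depend on $E$ or $\rho_0$. The invariant is
\begin{equation}
\rho_j\le\eta\rho_{j-1},\qquad\|x_j-\rho_j\nu_j\|\le\eta\rho_j,\qquad j\ge1.
\label{eq:waypoint}
\end{equation}

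\begin{lemma}[Steering error]
\label{lem:steer}
Let $r:=\rho_{k-1}$, and suppose that $\|x_{k-1}\|\le2r$ and $\rho_k\le\eta r$. If $\theta_k+r$ is small, then $u_k$ exists, $\Gamma_k\subset B(7r)$, and
\begin{equation}
\|x_k-\rho_k\nu_k\|\le2\theta_k\sup_{B(7r)}\|f-P_{k-1}\|.
\label{eq:miss}
\end{equation}
If \eqref{eq:waypoint} also holds for $j=k-1$, then, throughout the hold,
\begin{equation}
\|\theta_k\dot x/r+\nu_{k-1}\|\le3\eta.
\label{eq:direction}
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega:=\theta_ku\in B(4r)$. On $B(7r)$, the fields $\theta_k(f+gu)$ and $\theta_k(P_{k-1}+gu)$ both equal $\omega+O((\theta_k+r)r)$. Both have Lipschitz constant $O(\theta_k+r)$ there. Hence the true and model solutions stay in $B(7r)$.

The model solution ends at $x_{k-1}+\omega+\Delta(\omega)$, where $\Delta$ is continuous and of size $O((\theta_k+r)r)$. The map $\omega\mapsto\rho_k\nu_k-x_{k-1}-\Delta(\omega)$ sends $B(4r)$ into itself, so Brouwer's theorem provides $u_k$. Gronwall's inequality gives \eqref{eq:miss}. Finally,
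\[
\theta_k\dot x=\rho_k\nu_k-x_{k-1}+O((\theta_k+r)r),
\]
which gives \eqref{eq:direction}.
\end{proof}

\subsection{Information Carried by the Tracks}

No excitation condition is imposed on the data. The next lemma shows that one slow hold supplies finite excitation for the entire polynomial basis.

\begin{lemma}[Excitation by a slow hold]
\label{lem:slow}
Let $s\ge2$, let Assumption~\ref{ass:nonres} hold, and let $\delta$ be as above. Suppose that \eqref{eq:waypoint} holds up to index $k$ and that hold $j$ is slow, where $2\le j\le k$. Then
\[
\sup_{B(\rho_{j-1})}\|Q_k\|\le C^j\rho_{j-1}^s.
\]
\end{lemma}

\begin{proof}
Write $r=\rho_{j-1}$, $\theta=\theta_j$, and $A=Df(0)$, and let $\mu_i$ now denote the eigenvalues of $A$. Measure time from $t_{j-1}$. Let $\zeta$ solve $\dot\zeta=A\zeta+u_j$ with $\zeta(0)=x_{j-1}$. Along the track, $f(x)-Ax=O(r^2)$ and $\theta(g(x)-I)u_j=O(r^2)$. Hence $x-\zeta=O(r^2)$ on $[0,\theta]$.

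Decompose $\dot\zeta(0)=\sum_iv_i$ along the complex eigenvectors of $A$. By \eqref{eq:direction}, $\theta\dot\zeta(0)/r$ is within $4\eta$ of $-\nu_{j-1}$. For small $\eta$, therefore, $\|v_i\|\ge cr$ for every $i$. It follows that the complex affine map
\[
\Psi(w):=\frac1r\Bigl(x_{j-1}+\sum_i\frac{w_i-1}{\mu_i}\,v_i\Bigr)
\]
has an inverse with bounded coefficients.

Write $Q_k(r\Psi(w))=\sum_{|\alpha|<s}q_\alpha w^\alpha$, and let $K$ be the number of multi-indices in the sum. Then
\[
\Lambda:=\sup_{B(8r)}\|Q_k\|\le C\max_\alpha\|q_\alpha\|.
\]
Since $\zeta(t)=r\Psi(e^{\mu_1t},\ldots,e^{\mu_nt})$, one has
\[
Q_k(\zeta(t))=\sum_\alpha q_\alpha e^{(\alpha\cdot\mu)t}.
\]
Sample this identity at $t=l\theta/K$, $0\le l<K$. The result is a Vandermonde system with bounded nodes $e^{(\alpha\cdot\mu)\theta/K}$. By nonresonance, the nodes are separated by at least $c\theta$, so the inverse matrix has norm at most $C\theta^{-K}$.

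On $B(8r)$, one has $\|DQ_k\|\le C\Lambda/r$. Together with \eqref{eq:fit} and $x-\zeta=O(r^2)$, this yields
\[
\Lambda\le C\theta^{-K}(r^s+r\Lambda).
\]
Take $\eta\le2^{-K}$. Then $r\theta^{-K}\le\rho_0(2/\theta_*)^K$, and the last term can be absorbed when $\rho_0$ is small. Since $\theta^{-K}=\theta_*^{-K}2^{jK}$, the claim follows.
\end{proof}

In all cases, set $\rho_1:=\eta\rho_0$ and $\rho_2:=\eta\rho_1$. For $n=2$ and $s\ge2$, the first two holds are fast. From the third hold on, use the schedule of Lemma~\ref{lem:growth}. Put $M_k=F$ for a fast hold and $M_k=S$ for a slow hold. Define the remaining radii by $a_k:=z_1^k$, where
\begin{equation}
z^2:=a_2e_1,\qquad z^{k+1}:=M_{k+1}z^k-Ek\,e_1.
\label{eq:plan}
\end{equation}

\begin{lemma}[Planar identification error]
\label{lem:planar}
Let $n=2$ and $s\ge2$. If $s\ge7$, let Assumption~\ref{ass:nonres} hold and let $\delta$ be as above. If \eqref{eq:waypoint} holds up to index $k\ge2$, then
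\begin{equation}
\sup_{B(7\rho_k)}\|f-P_k\|\le C^k\exp\bigl(-a_k-\Sigma(z^k)\bigr).
\label{eq:model}
\end{equation}
\end{lemma}

\begin{proof}
Let $j\le k$ be the last slow hold, and put $R:=\rho_{j-1}$. If there has been no slow hold, put $j:=2$ and $R:=1$. In either case,
\begin{equation}
\sup_{B(R)}\|Q_k\|\le C^kR^s,
\label{eq:coarse}
\end{equation}
by Lemma~\ref{lem:slow} or by the bound on the weights. With $l:=\min\{k-j+1,s-1\}$, the form of $F$ and $S$ gives
\[
e^{-\Sigma(z^k)}=\rho_k\rho_{k-1}\cdots\rho_{k-l+1}R^{s-1-l}.
\]

Let $2\le i\le k$. By \eqref{eq:waypoint} and \eqref{eq:direction}, the end of $\Gamma_i/\rho_i$, traversed backward, stays within $13\eta$ of $\nu_i+\tau\nu_{i-1}$ for $0\le\tau\le4$. Consider any ray with direction $\nu+\beta\nu'$, where $\frac12\le\beta\le2$. By the intermediate value theorem on $\frac14\le\tau\le4$, the track $\Gamma_i$ crosses this ray at a distance in $[\rho_i/2,5\rho_i]$ from the origin.

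Fix such a ray, with unit direction $e$. For $1\le i\le l$, let $r_i$ be the distance of its crossing with $\Gamma_{k-i+1}$. Then $r_{i+1}\ge2r_i$ and $r_l\le R$. Since $Q_k(0)=0$, the function $q(t):=Q_k(te)/t$ is a polynomial. By \eqref{eq:fit}, $\|q(r_i)\|\le2Mr_i^{s-1}$. The divided differences of $q$ therefore satisfy
\[
\|q[r_1,\ldots,r_i]\|\le\sum_{b=1}^i\frac{2Mr_b^{s-1}}{(r_b/2)^{i-1}}\le Cr_i^{s-i}.
\]
By \eqref{eq:coarse}, $\|q^{(l)}\|\le C^kR^{s-1-l}$ on $[0,R]$. For $0\le t\le r_1$, Newton's interpolation formula now gives
\begin{align*}
\|q(t)\|&\le C\sum_{i=1}^lr_1\cdots r_{i-1}r_i^{s-i}+C^kr_1\cdots r_lR^{s-1-l}\\
&\le C^ke^{-\Sigma(z^k)}.
\end{align*}

Thus $\|Q_k\|\le C^k\rho_ke^{-\Sigma(z^k)}$ on a sector of fixed angle and radius $\rho_k/2$. After rescaling by $\rho_k$, equivalence of norms on polynomials of degree less than $s$ extends this bound to $B(7\rho_k)$. The Taylor remainder there is at most $M(7\rho_k)^s$, which obeys the same bound.
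\end{proof}

\subsection{Attainment of the Barrier}

\begin{theorem}[Attainable order]
\label{thm:upper}
Let Assumptions~\ref{ass:class} and~\ref{ass:full} hold, and consider any of the following cases.
\begin{enumerate}
\item[(a)] Either $s=1$, or $n=2$ and $s\le6$. Put $\lambda=\lambda_s$.
\item[(b)] $n=2$, $s\ge7$, Assumption~\ref{ass:nonres} holds, and $\delta$ is sufficiently small. Put $\lambda=\lambda_s$.
\item[(c)] $n\ge3$, $s\ge2$, Assumption~\ref{ass:nonres} holds, and $\delta$ is sufficiently small. Put $\lambda=\frac12+\sqrt{s-3/4}$.
\end{enumerate}
Then there are $\rho_0,c>0$ and a controller with preassigned instants $t_k<T$ such that
\[
\|x(t)\|\le7\exp(-c\lambda^k),\qquad t\in[t_k,t_{k+1}],
\]
for all $k\ge0$, all $f\in\cF$, and all $\|x_0\|\le\rho_0$.
\end{theorem}

\begin{proof}
First let $n=2$ and $s\ge2$. Expand \eqref{eq:plan}. The lower bound in Lemma~\ref{lem:growth} applies to the initial term, and the upper bound applies to the subtracted terms. Hence
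\[
a_k\ge(ca_2-CE)\lambda^k\ge\tfrac12ca_2\lambda^k,\qquad k\ge2,
\]
once $\rho_0$ is small. In particular, $z^k\ge0$. After decreasing $\rho_0$ again,
\[
a_{k+1}\ge2a_k-Ek\ge a_k+\log(1/\eta).
\]
This proves the first part of \eqref{eq:waypoint} for all indices.

The total duration is at most $\theta_*+8\rho_0/U$, which can be made less than $T$. Fast inputs have norm at most $U$ by construction. Slow inputs have norm at most $4\rho_{k-1}2^k/\theta_*\le8\rho_0/\theta_*\le U$.

The second part of \eqref{eq:waypoint} follows by induction. For $k=1,2$, the right-hand side of \eqref{eq:miss} is at most $C\theta_k\rho_{k-1}$, with $C$ independent of $\theta_*$. This is at most $\eta^2\rho_{k-1}=\eta\rho_k$ when $\theta_k$ is small. For $k\ge2$, combine \eqref{eq:miss} and \eqref{eq:model}. A fast hold contributes the factor $\theta_{k+1}=4e^{-a_k}/U$, and a slow hold contributes a factor at most one. In both cases,
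\begin{align*}
\|x_{k+1}-\rho_{k+1}\nu_{k+1}\|&\le C^k\exp\bigl(-(M_{k+1}z^k)_1\bigr)\\
&=C^ke^{-Ek}\rho_{k+1}\le\eta\rho_{k+1},
\end{align*}
provided $E$ is large. The induction is complete, and the claimed bound follows from $\Gamma_{k+1}\subset B(7\rho_k)$.

For $s=1$, use only fast holds and set $a_{k+1}:=2a_k-Ek$ for $k\ge2$. The same argument applies in every dimension, with $\sup_{B(7\rho_k)}\|f\|\le7M\rho_k$ in place of \eqref{eq:model}.

In case (c), make every hold after the first one slow. For $k\ge2$, Lemma~\ref{lem:slow} with $j=k$ and the identity $Q_k(0)=0$ give
\[
\sup_{B(7\rho_k)}\|f-P_k\|\le C^k\rho_k\rho_{k-1}^{s-1}.
\]
Accordingly, set $a_{k+1}:=a_k+(s-1)a_{k-1}-Ek$. The dominant characteristic root of this recursion is $\lambda=\frac12+\sqrt{s-3/4}$. For small $\rho_0$, one again has $a_k\ge ca_0\lambda^k$ and $a_{k+1}\ge a_k+\log(1/\eta)$. The same induction then applies.
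\end{proof}

Combining Theorems~\ref{thm:lower} and~\ref{thm:upper} gives the event count.

\begin{corollary}[Event complexity]
\label{cor:count}
Let $0<\|x_0\|\le\rho_0$. In cases (a) and (b) of Theorem~\ref{thm:upper},
\[
N(\varepsilon)=\frac{\log\log(1/\varepsilon)}{\log\lambda_s}+O(1)\qquad(\varepsilon\to0).
\]
In case (c), this expression is a lower bound on $N(\varepsilon)$. Replacing $\lambda_s$ by $\frac12+\sqrt{s-3/4}$ gives an upper bound. For $s\ge10$, the two orders differ by less than $1/2$.
\end{corollary}

Remaining in $B(\varepsilon)$ costs only one more event. The left derivative of $x$ at $t_k$ determines $f(x_k)$, and the small input $-g(x_k)^{-1}f(x_k)$ keeps the state at $x_k$. Larger initial states are covered whenever a preliminary controller reaches the required neighborhood by time $T/2$ with a bounded number of events. Since the instants in Theorem~\ref{thm:upper} are preassigned, state-dependent triggering saves at most $O(1)$ events in cases (a) and (b).

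\subsection{Worked Example}

Let $n=2$, $g=I_2$, and
\[
\hat f(x)=[-\tanh(x_1-x_2),\,-\sin(x_1+x_2)]^\top,
\]
where the subscripts now denote coordinates. The eigenvalues of $D\hat f(0)$ are $-1\pm\mathrm i$. For a multi-index $(p,q)$, the corresponding combination is $-(p+q)+\mathrm i(p-q)$, which determines $(p,q)$. Assumption~\ref{ass:nonres} therefore holds for every $s$. For small $\delta$ and small $x_0\ne0$, Corollary~\ref{cor:count} gives the optimal orders in Table~\ref{tab:orders}. The entries are evaluations of \eqref{eq:lambda}, not simulation results.

\begin{table}[ht]
\caption{Optimal order per event in the example}
\label{tab:orders}
\centering
\begin{tabular}{ccl@{\qquad}ccl}
\toprule
$s$&$\lambda_s$&Schedule&$s$&$\lambda_s$&Schedule\\
\midrule
1&2&fast&7&3.544&alternating\\
2&3&fast&8&3.696&alternating\\
3&3.303&fast&9&3.840&alternating\\
4&3.383&fast&10&4&slow\\
5&3.405&fast&17&5&slow\\
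6&3.412&fast&101&11&slow\\
\bottomrule
\end{tabular}
\end{table}

For $s=17$, successive fast holds take the first entry of $e_1$ to $3,10,34,116,396$. Successive slow holds take it to $2,19,68,421,1862$. The fast hold is more accurate at the first step, but the better data from the slow hold reverse the ranking at the second.

\section{Conclusion}

This paper proved an order barrier $\lambda_s$ for deterministic sample-and-hold control with bounded input, a deadline, and an unknown $C^s$ drift in dimension at least two. An integral identifier with preassigned holds attains the barrier locally for fully actuated planar systems, under nonresonance and small uncertainty when $s\ge7$. In those cases, the necessary number of events is known up to an additive constant. The attaining controller relies on exact measurements, its holds become arbitrarily short as $\varepsilon\to0$, and its constants have not been optimized. The exact order for $n\ge3$ and $s\ge2$, the resonant planar case for $s\ge7$, and the effect of measurement noise are not settled here.

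\begin{thebibliography}{99}

\bibitem{Polyakov}
A. Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~8, pp.~2106--2110, 2012.

\bibitem{Tabuada}
P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~9, pp.~1680--1685, 2007.

\bibitem{Modares}
H. Modares, F. L. Lewis, and M.-B. Naghibi-Sistani, ``Integral reinforcement learning and experience replay for adaptive optimal control of partially-unknown constrained-input continuous-time systems,'' \emph{Automatica}, vol.~50, no.~1, pp.~193--202, 2014.

\bibitem{Han}
X. Han, X. Zhao, D. Wang, and B. Wang, ``Event-triggered-based online integral reinforcement learning for optimal control of unknown constrained nonlinear systems,'' \emph{Int. J. Control}, vol.~97, no.~2, pp.~213--225, 2024.

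\bibitem{Kokolakis}
N.-M. T. Kokolakis, K. G. Vamvoudakis, and W. M. Haddad, ``Predefined-time reinforcement learning for optimal feedback control,'' \emph{Automatica}, vol.~179, 112421, 2025.

\bibitem{Vu}
T. D. Vu, M. N. Bach, and M. Doan, ``Event-triggered practical fixed-time integral reinforcement learning for unknown nonlinear systems,'' arXiv:2610.00800, 2026.

\bibitem{AbdelAal}
O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, ``Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs,'' arXiv:2610.17484, 2026.

\bibitem{XieGuo}
L.-L. Xie and L. Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~12, pp.~2203--2217, 2000.

\bibitem{XueGuo}
F. Xue and L. Guo, ``On limitations of the sampled-data feedback for nonparametric dynamical systems,'' \emph{J. Syst. Sci. Complex.}, vol.~15, no.~3, 2002.

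\bibitem{KK}
I. Karafyllis and M. Krstic, ``Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~10, pp.~3261--3275, 2018.

\bibitem{Ornik}
M. Ornik, A. Israel, and U. Topcu, ``Control-oriented learning on the fly,'' arXiv:1709.04889, 2017.

\bibitem{Meng}
Y. Meng, T. Shafa, J. Wei, and M. Ornik, ``Online learning and control synthesis for reachable paths of unknown nonlinear systems,'' arXiv:2403.03413, 2024.

\bibitem{BWW}
R. Brent, S. Winograd, and P. Wolfe, ``Optimal iterative processes for root-finding,'' \emph{Numer. Math.}, vol.~20, pp.~327--341, 1973.

\bibitem{Bingol}
\"O. Bing\"ol, ``From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures,'' arXiv:2610.11964, 2026.

\bibitem{RotaStrang}
G.-C. Rota and G. Strang, ``A note on the joint spectral radius,'' \emph{Indag. Math.}, vol.~22, pp.~379--381, 1960.

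\bibitem{Carleman}
T. Carleman, ``Application de la th\'eorie des \'equations int\'egrales lin\'eaires aux syst\`emes d'\'equations diff\'erentielles non lin\'eaires,'' \emph{Acta Math.}, vol.~59, pp.~63--87, 1932.

\bibitem{Milanese}
M. Milanese and C. Novara, ``Set membership identification of nonlinear systems,'' \emph{Automatica}, vol.~40, no.~6, pp.~957--975, 2004.

\end{thebibliography}

\end{document}
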